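# Large Stepsizes and Weight Decay Drive Gradient Descent into Periodic Loss Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *gradient descent* (GD) with a constant stepsize $\eta$ on the logistic loss with a small weight decay $\lambda$. For linear predictors and separable data, Wu, Marion and Bartlett (2025) showed that the minimizer becomes unstable at a stepsize of order $1/(\lambda\ln(1/\lambda))$. We describe the global dynamics beyond this point. For linear predictors and two-layer leaky ReLU networks, on generic data with arbitrary labels, GD converges to an *attracting cycle* for all but a vanishing fraction of the stepsizes below $1/\lambda$. On separable data with small $\eta\lambda$, the cycle alternates between about $\ln(\eta)/(\eta\lambda)$ steps of perfect classification and a short burst of misclassification. Its sharpness is never close to $2/\eta$, and a linear predictor never approaches the maximum-margin direction. For linear predictors with a small margin, spikes begin within a constant factor of the largest convergent stepsize: from almost every initialization in the unit ball, each near-optimal iterate is followed by a spike. Below that threshold, GD converges from a random initialization, as Wu et al. conjectured.

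## 1 Introduction

Large stepsizes and weight decay are routinely used together. A basic model of their interaction is the regularized logistic risk

$$
\widetilde{\mathcal L}(w):=\mathcal L(w)+\frac\lambda2\|w\|^2,\qquad \mathcal L(w):=\frac1n\sum_{i=1}^n\ell\big(y_if(w;x_i)\big),\qquad \ell(q):=\ln(1+e^{-q}),
$$

where $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. The predictor is a two-layer network,

$$
f(w;x):=\sum_{k=1}^m\omega_k\,\phi(\langle w^{(k)},x\rangle),\qquad \phi(s):=\max\{s,\alpha s\},\qquad 0<\alpha\le1,
$$

with fixed outer weights $\omega_k\ne0$. The choice $m=\omega_1=\alpha=1$ is logistic regression, which we call the *linear model*. The algorithm is

$$
w_{t+1}:=w_t-\eta\nabla\widetilde{\mathcal L}(w_t).\tag{GD}
$$

For the linear model with separable data, Wu et al. (2025) proved that a stepsize of order $\lambda^{-1/2}$ matches Nesterov's acceleration. Under a condition on the support vectors, they also located the loss of local stability at the order of

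$$
\eta_{\rm crit}:=\frac1{\lambda\ln(1/\lambda)}.
$$

Above this threshold, almost no trajectory converges. However, the iterates remain bounded for every $\eta<2/\lambda$, and their behavior was left undetermined.

This regime is of particular interest because its instability is permanent, as at the *edge of stability* in deep learning (Cohen et al., 2021). Without regularization, GD on separable data eventually reaches a flat region and stays there. With regularization, the margins keep shrinking and the curvature keeps coming back. One might expect small oscillations around a good solution, with sharpness near $2/\eta$, followed by chaos at larger stepsizes. We prove that the typical behavior is different.

**Contributions.** Our results hold for a fixed dataset and small $\lambda$. Table 1 summarizes them.

1. For most $\eta<1/\lambda$, **GD converges to an attracting cycle** (Theorem 1). The width and the labels are arbitrary, and neither convexity nor separability is needed.
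2. For separable data, **we determine the shape and timing of the cycle** (Theorem 2). The description starts a factor of $\ln\ln(1/\lambda)$ above $\eta_{\rm crit}$.
3. For the linear model with a small margin $\gamma$, **convergence gives way to spikes at $\Theta(\gamma^2\eta_{\rm crit})$** (Theorems 3 and 4). These results have no exceptional stepsizes in their ranges.

**Table 1.** Behavior of GD for the linear model with separable data, under the assumptions of each theorem.

| stepsize | behavior | result |
|---|---|---|
| $\lambda^{-1/4}\le\eta\le\gamma^2\eta_{\rm crit}/24$ | convergence to the minimizer | Theorem 4 |
| $C\gamma^2\eta_{\rm crit}\le\eta\le\eta_{\rm crit}/C$ | a spike after each near-optimal iterate | Theorem 3 |
| $\eta_{\rm crit}\ln\ln(1/\lambda)\ll\eta\le1/(C\lambda)$ | periodic spikes, for most $\eta$ | Theorem 2 |
| $1/(C\lambda)\le\eta<1/\lambda$ | an attracting cycle, for most $\eta$ | Theorem 1 |

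**Terminology.** The *margins* of $w$ are $q_i(w):=y_if(w;x_i)$. A *separator* is a parameter whose margins are all positive. A *spike* is an iterate $w_t$, with $t\ge1$, that is not a separator. The *sharpness* is $\|\nabla^2\widetilde{\mathcal L}\|$. A periodic orbit is an *attracting cycle* if the GD map is smooth near it and the Jacobian over one period has spectral radius below one.

**Notation.** We write

$$
z_i:=y_ix_i,\quad q_{\min}:=\min_iq_i,\quad \delta:=\eta\lambda,\quad \rho:=1-\delta,\quad B:=\eta/n,\quad \Lambda:=\ln B.
$$

One step of GD is the map

$$
F(w)=\rho w+\sum_{i=1}^n g_i(w)\nabla q_i(w),\qquad g_i(w):=\frac B{1+e^{q_i(w)}}.
$$

### 1.1 Related work

**Edge of stability.** Self-stabilization (Damian et al., 2023) and central flows (Cohen et al., 2025) explain how small oscillations can hold the sharpness near $2/\eta$. Convergence to a two-cycle slightly above the stability threshold is known in several models (Chen and Bruna, 2023; MacDonald and Vidal, 2026). Tarmoun et al. (2026) analyze self-stabilization for unregularized classification. The trajectories studied here leave the region where a local expansion is accurate.

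**Loss spikes.** Repeated instabilities have been attributed to normalization combined with weight decay (Lobacheva et al., 2021; Li et al., 2026) and to adaptive optimizers (Thilak et al., 2022). Nguyen et al. (2026) prove that an initial spike occurs in a minimal ReLU classifier. Our spikes recur without normalization, adaptivity or noise, even when the objective is smooth and strongly convex.

**Logistic regression.** For $\lambda=0$ and separable data, the loss tends to zero for every stepsize (Wu et al., 2023, 2024). The length of the unstable phase is studied by Crawshaw and Liu (2026), Gong and Li (2026), and Wen et al. (2026). Tyurin (2025) identified the large-stepsize limit as a batch perceptron, and Musat and Boumal (2026) made this quantitative. We use their approximation for the bursts. Meng et al. (2024) constructed nonseparable datasets on which unregularized GD has stable cycles. We show that, with weight decay, convergence to a cycle is typical.

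**Piecewise contractions.** Generic piecewise affine contractions are known to be asymptotically periodic in several settings (Bruin and Deane, 2009; Gaivão, 2017; Gaivão and Pires, 2024). Lemma 6 adapts the method of that literature. The GD map itself is not a piecewise contraction, and the cycles of Theorem 2 contain strongly expanding steps.

## 2 Large stepsizes lead GD to cycles

This section uses the following assumption.

**Assumption 1 (Generic and nontrivial data).**

- **A.** For every $i$ there is a $j$ with $\langle z_i,z_j\rangle<0$.
- **B.** The features and the initialization are *generic*, as defined in Appendix A.1.

Part A says that no single example, used as a linear classifier, fits the dataset. Some such condition is needed: if all the inner products are positive, the linear model started at zero never spikes.

Part B holds for every choice of labels, almost every $(x_1,\dots,x_n)$, and almost every $w_0$ (Lemma 5). For the linear model it also allows $w_0=0$. The trajectories below avoid the kinks of $\phi$.

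### 2.1 Convergence to a cycle for arbitrary labels

**Theorem 1 (Convergence to a cycle).** *Suppose that Assumption 1 holds, and let $\varepsilon>0$. There is $C>1$, depending on $\varepsilon$, the data, the network and $w_0$, such that the following holds for every $\lambda\le1/C$. For all but an $\varepsilon$ fraction of $\eta\in(0,1/\lambda)$:*

- ***Periodicity.*** *GD converges geometrically to an attracting cycle.*
- ***Height.*** *The cycle contains a point that misclassifies a training example, and a point with $\widetilde{\mathcal L}\ge1/(C\lambda)$.*

The proof is in Appendix A.4. Since $\widetilde{\mathcal L}(0)=\ln2$, the cycle rises far above the objective value of the zero predictor. It is nevertheless stable, and nearby trajectories converge to it.

### 2.2 Periodic spikes for separable data

For separable data we can describe the cycle, and we can let $\eta\lambda$ tend to zero. Define

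$$
\eta_{\rm spike}:=\eta_{\rm crit}\ln\ln(1/\lambda).
$$

**Theorem 2 (Periodic spikes).** *Suppose that Assumption 1 holds and that the data are linearly separable. There is $C>1$, depending on the data, the network and $w_0$, such that the following holds. Let $\lambda\le1/C$ and $\eta_{\rm spike}\le\bar\eta\le1/(C\lambda)$. For every $\eta\in[\bar\eta/2,\bar\eta]$ outside a set of measure at most $C\eta_{\rm spike}$, GD converges geometrically to an attracting cycle. The cycle consists of at most $C$ episodes, each a quiet phase followed by a burst.*

- ***The quiet phase.*** *All iterates are separators, and their number is*
$$
\frac{\ln\eta-\ln\ln\eta+O(1)}{-\ln(1-\eta\lambda)}.
$$
*All but the last satisfy $\mathcal L\le C/(\eta\ln^3\eta)$.*
- ***The burst.*** *There are between $1$ and $C$ consecutive spikes. The first has $\mathcal L\ge\ln^3(\eta)/C$, and the iterate after it has $\widetilde{\mathcal L}\ge\lambda\eta^2/C$.*
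- ***Sharpness.*** *The sharpness is at least $\ln^3(\eta)/(C\eta)$ at the last iterate of each quiet phase. Elsewhere on the cycle it is at most $\lambda+C/(\eta\ln^3\eta)$.*
- ***Implicit bias.*** *The direction $w/\|w\|$ varies by $O(1/\ln^2\eta)$ within a quiet phase. For the linear model, it stays at distance at least $1/C$ from the maximum-margin direction.*

The proof is also in Appendix A.4. The exceptional fraction of stepsizes vanishes when $\bar\eta/\eta_{\rm spike}\to\infty$.

**No hovering at the edge.** The sharpness exceeds $2/\eta$ at exactly one step per episode. One step earlier, both the training loss and the sharpness are far below the levels associated with instability.

**Weight decay can remove the maximum-margin bias.** For the linear model, the minimizer of $\widetilde{\mathcal L}$ converges in direction to the maximum-margin separator as $\lambda\to0$ (Rosset et al., 2004). So does unregularized GD with any stepsize, under a support vector condition (Wu et al., 2023). By Theorem 2, combining a large stepsize with a small weight decay can destroy this bias permanently.

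### 2.3 Technical overview

**Bursts.** When all margins are large in absolute value, $w/B$ follows a batch perceptron with weight decay. On separable data with small $\delta$, it finds a separator in boundedly many steps.

**Quiet phases.** At that separator, $\|w\|$ has order $\eta$ and the logistic gradient is negligible. The iterate shrinks along a ray until its smallest margin crosses $\Lambda$. Near the crossing, this margin falls by about $\delta\Lambda$ per step.

If $\delta\Lambda\gg\ln\Lambda$, the margin typically overshoots so far that the next gradient step is much longer than $w$ itself. The parameter is then essentially replaced by the gradient of one example. This misclassifies another example, and the perceptron restarts from one of finitely many points.

**Why there is no chaos.** The overshoot expands perturbations by at most $O(\eta^\delta)$. The preceding quiet phase contracts them by a factor $O(\ln(\eta)/\eta)$. An episode is therefore a contraction whenever $\delta$ is bounded away from one.

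## 3 The onset of spikes

We now consider the linear model at smaller stepsizes. A single overshoot no longer suffices here, and a different mechanism produces the spikes. Assumption 1 is not used in this section.

For separable data, let $\gamma>0$ be the maximum margin and $w^*$ the unit vector attaining it. Let $\mathcal S:=\{i:\langle z_i,w^*\rangle=\gamma\}$ index the support vectors.

**Assumption 2 (Support vectors surround $w^*$).** The data are linearly separable, $d\ge2$, and

$$
b:=\min_{v\perp w^*,\ \|v\|=1}\ \max_{i\in\mathcal S}\,\langle-z_i,v\rangle>0.
$$

This quantity was introduced by Wu et al. (2023). For data spanning $\mathbb R^d$, its positivity follows from the support vector condition of Wu et al. (2025).

**Theorem 3 (Spikes above the threshold).** *Consider the linear model under Assumption 2. There is $C_1>1$, depending only on $b$ and $|\mathcal S|$, with the following property. For every $K\ge1$ there is $C_2>1$, depending on $K$ and the data, such that whenever*

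$$
\lambda\le1/C_2\qquad\text{and}\qquad C_1\gamma^2\eta_{\rm crit}\le\eta\le\eta_{\rm crit}/C_1,
$$

*GD with $w_0$ uniform in the unit ball satisfies the following.*

- ***Approach.*** *With probability at least $1-C_2\ln(\eta)/\eta$, some iterate has $\widetilde{\mathcal L}(w_t)\le(1+1/K)\min\widetilde{\mathcal L}$.*
- ***Escape.*** *Almost surely, for every $t$ with $\widetilde{\mathcal L}(w_t)\le K\min\widetilde{\mathcal L}$, there is a spike at some time $s>t$. It satisfies $\widetilde{\mathcal L}(w_{s+1})\ge\lambda\gamma^2\eta^2/(8n^2)$.*
- ***Recurrence in the plane.*** *If $d=2$, there are almost surely infinitely many spikes.*

The proof is in Appendix B.3. Each escape raises the objective from $\widetilde O(\lambda)$ to $\widetilde\Omega(1/\lambda)$. In particular, in every dimension, GD almost surely does not settle into an oscillation within a factor $K$ of the optimum.

The range of stepsizes is nonempty when $\gamma\le1/C_1$. Shrinking the data along $w^*$ reduces $\gamma$ without changing $b$ or $\mathcal S$. Thus every dataset satisfying Assumption 2 is covered after sufficient shrinking.

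The next theorem shows that the lower endpoint has the right order. Its proof is in Appendix B.2.

**Theorem 4 (Convergence below the threshold).** *Consider the linear model with separable data, and let $w_\lambda:=\arg\min\widetilde{\mathcal L}$. There is $C>1$, depending on the data, such that the following holds. Let $\lambda\le1/C$ and $\lambda^{-1/4}\le\eta\le\gamma^2\eta_{\rm crit}/24$, and draw $w_0$ uniformly from the unit ball. With probability at least $1-C\ln(\eta)/\eta$,*

$$
\|w_t-w_\lambda\|\le C\eta\,e^{-\eta\lambda t}\qquad\text{for all }t\ge0.
$$

This confirms the conjecture of Wu et al. (2025), with constant $24/\gamma^2$, on the range $\eta\gtrsim\lambda^{-1/2}$ that they left open. At the largest allowed stepsize, an $\varepsilon$ error takes $O\big(\ln(1/\lambda)\ln(1/(\lambda\varepsilon))\big)$ steps.

**Intuition for Theorem 3.** Away from the axis $\mathbb Rw^*$, the gradient behaves as if the margin were $b$ instead of $\gamma$. GD can therefore descend stably almost to the minimizer. There, every direction orthogonal to $w^*$ is unstable. Oscillations increase $\langle w,w^*\rangle$, which lowers the curvature, but this feedback carries a factor $\gamma^2$. It is too weak to stop $\eta\mathcal L$ from being exponentiated at each step until an example is misclassified.

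**Limitations.** Our theorems are asymptotic in $\lambda$, and the data-dependent thresholds can be extremely small. We do not cover the window between $\eta_{\rm crit}/C_1$ and $\eta_{\rm spike}$, or the constant-factor window between Theorems 4 and 3. For $d\ge3$, Theorem 3 allows GD to stop spiking if it also stays above $K\min\widetilde{\mathcal L}$ from some time on.

## 4 Concluding remarks

Weight decay repeatedly returns large-stepsize GD to the unstable region, and it also erases the perturbations created there. The first effect produces recurrent spikes, and the second makes them periodic.

Three questions remain. Are the spikes periodic for most stepsizes in the range of Theorem 3? What happens in the remaining $\ln\ln(1/\lambda)$ window? Does the picture persist when the outer layer is trained as well?

## A Convergence to cycles

In this appendix, $c,C>0$ may depend on the data, the network, $w_0$ and a fixed interval of values of $\delta$. They do not otherwise depend on $\eta$ or $\lambda$.

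### A.1 Genericity

For an activation pattern $s\in\{\alpha,1\}^m$, let $z_{i,s}:=(\omega_ks_kz_i)_{k\le m}\in\mathbb R^{md}$. Away from the kinks, $\nabla q_i(w)=z_{i,s}$ and $q_i(w)=\langle z_{i,s},w\rangle$, where $s$ is the pattern of $x_i$ at $w$. Note that $\langle z_{i,s},z_{j,s'}\rangle$ is a positive multiple of $\langle z_i,z_j\rangle$.

Let $\mathcal U$ be the finite set of vectors of three types:

1. $x_j$ placed in one of the $m$ blocks;
2. $z_{j,s}$;
3. $z_{j,s}-z_{l,s'}$ with $j\ne l$.

Call the hyperplanes $u^\perp$, $u\in\mathcal U$, *walls*, and call the components of their complement *cells*. Each cell is an open convex cone. On a cell, the margins are linear, have fixed nonzero signs, and are strictly ordered.

Let $\Sigma$ be the countable set of nonempty finite sums of vectors $z_{i,s}$, with repetition allowed. Put $v_{\rm init}:=-n\nabla\mathcal L(w_0)$, so that $w_1=\rho w_0+Bv_{\rm init}$.

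The features are *generic* if $\langle u,\xi\rangle\ne0$ for all $u\in\mathcal U$ and $\xi\in\Sigma$. The initialization is *generic* if it is not at a kink and $\langle u,v_{\rm init}+\xi\rangle\ne0$ for all $u\in\mathcal U$ and $\xi\in\Sigma\cup\{0\}$.

**Lemma 5 (Genericity).** *For any labels, almost all features are generic. For generic features, almost every $w_0$ is generic, and so is $w_0=0$ in the linear model.*

*Proof.* Each $\langle u,\xi\rangle$ is a polynomial in $(z_1,\dots,z_n)$, so it suffices to show that it is not identically zero. For types 1 and 2, take all $z_i$ equal and nonzero. For type 3, suppose first that $\xi$ involves an index other than $l$. Take $z_l=0$ and all other $z_i$ equal and nonzero. If $\xi$ involves only $l$, take $z_j=0$ and $z_l\ne0$.

On each cell, $w_0\mapsto\langle u,v_{\rm init}+\xi\rangle$ is analytic. As $w_0\to0$ within the cell, it tends to $\frac12\langle u,\sum_iz_{i,s_i}+2\xi\rangle\ne0$. Its zero set is therefore null. In the linear model, this limit is the value at $w_0=0$. ∎

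From now on we normalize the vectors in $\mathcal U$ to have unit length.

### A.2 The perceptron with weight decay

For $v$ in a cell, define

$$
P(v):=\sum_{i:\,q_i(v)\le0}\nabla q_i(v),\qquad T(v):=\rho v+P(v).
$$

The vector $P(v)$ is constant on each cell. Let $\mathcal V$ consist of $v_{\rm init}$ and all sums $\sum_{i\in I}z_{i,s_i}$ with $\emptyset\ne I\subseteq\{1,\dots,n\}$. This set is finite. A *run* is a sequence $v,Tv,T^2v,\dots$ with $v\in\mathcal V$, stopped at its first separator if there is one. That separator is the *terminal point*.

A compact interval $J\subset[0,1)$ is *regular* if two conditions hold:

- The sequence of cells visited by each run is the same for all $\delta\in J$.
- For some $\tau>0$ and all $\delta\in J$, every point of every run has norm at most $1/\tau$ and distance at least $\tau$ from the walls.

**Lemma 6 (Regular intervals).** *Suppose that the features and the initialization are generic.*

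*(a) Almost every $\delta\in(0,1)$ is interior to a regular interval contained in $(0,1)$.*

*(b) For linearly separable data, some $[0,\delta_0]$ with $\delta_0>0$ is regular, and all its runs terminate.*

*Proof of (b).* We use the perceptron argument (Novikoff, 1962; Brutzkus et al., 2018) at $\delta=0$. Let $W:=(\operatorname{sign}(\omega_k)w^*)_k$, where $w^*$ is a linear separator. Each update raises $\langle v,W\rangle$ by at least $c$. It raises $\|v\|^2$ by at most $C$, because $\langle v,P(v)\rangle\le0$. Hence every run terminates. These finitely many runs avoid the walls by genericity, and continuity gives the claim for small $\delta$. ∎

*Proof of (a).* Fix $r<1$ and consider $\rho\in(0,r)$. All runs lie in the ball of radius $R:=\max_{v\in\mathcal V}\|v\|/(1-r)$.

Let $\mathcal P$ be the set of polynomials $p(\rho)=\sum_{j=0}^k\langle u,\xi_j\rangle\rho^j$ with $k\ge0$, $u\in\mathcal U$ and $\xi_j\in\mathcal V$. Their coefficients have moduli in $[c,C]$. Let $Z$ be the countable set of their roots. For $\rho\notin Z$, no run meets a wall.

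**A sublevel bound.** The family $\mathcal P$ is normal on the complex unit disk, and none of its limits vanishes at zero. Hence there is $D\ge1$ such that $\max_{j\le D}|p^{(j)}(\rho)|\ge c$ for all $p\in\mathcal P$ and $\rho\in[0,r]$. Otherwise, some limit would have a zero of infinite order.

The derivatives of order at most $D+1$ are uniformly bounded on $[0,r]$. We can therefore split $[0,r]$ into boundedly many intervals, on each of which one derivative of order $j\le D$ has modulus at least $c/2$.

The one-dimensional sublevel estimate (see Carbery et al., 1999) states that if $|p^{(j)}|\ge\kappa$ on an interval, with $j\ge1$, then $\{|p|\le\epsilon\}$ has measure at most $C_j(\epsilon/\kappa)^{1/j}$ there. For $j=0$, the set is empty when $\epsilon<\kappa$. Thus

$$
\big|\{\rho\in[0,r]:|p(\rho)|\le\epsilon\}\big|\le C\epsilon^{1/D}\qquad(p\in\mathcal P,\ \epsilon>0).\tag{1}
$$

**Counting sequences of cells.** Let $Q$ be the number of cells, and choose $N$ with $Q^{|\mathcal U|/N}r^{1/D}<1$. Fix $\rho_0\in(0,r)\setminus Z$. Choose $\sigma>0$ and an open interval $I\subset(0,r)$ containing $\rho_0$ such that

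$$
R|I|\le(1-r)\sigma,\qquad |p|>2\sigma\ \text{ on }I\text{ for all }p\in\mathcal P\text{ of degree less than }N.
$$

Along a run $(v_j)$, we have

$$
\langle u,v_{j+k}\rangle=\rho^k\langle u,v_j\rangle+p(\rho),\tag{2}
$$

where $p\in\mathcal P$ has degree $k-1$ and is determined by $u$ and the cells of $v_j,\dots,v_{j+k-1}$. For $\rho\in I$, it follows that at most $|\mathcal U|$ of any $N$ consecutive points are within $\sigma$ of a wall.

Cover the ball of radius $R$ by finitely many sets of diameter at most $\sigma$, and fix one such set $X$. Consider all run segments $v_j,\dots,v_{j+k}$ with $v_j\in X$ and $\rho\in I\setminus Z$. The *word* of a segment is the sequence of cells of its first $k$ points. Let $X_\pi$ be the set of endpoints of the segments with word $\pi$.

By induction, $X_\pi$ has diameter at most $\sigma$, since $r\sigma+R|I|\le\sigma$. If $\pi$ has two different one-letter extensions, then $X_\pi$ meets two cells. In that case all of $X_\pi$ is within $\sigma$ of a wall. A word of length $k$ therefore has at most $|\mathcal U|\lceil k/N\rceil$ proper prefixes at which branching occurs. Summing over $X$, the number of words of length $k$ is at most $C_IQ^{|\mathcal U|k/N}$.

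**Conclusion.** Suppose that $\rho\in I\setminus Z$ and that some run comes arbitrarily close to the walls. For every $k$, there are then $j$ and $u$ with $|\langle u,v_{j+k}\rangle|\le r^k$. By (2), one of at most $|\mathcal U|C_IQ^{|\mathcal U|k/N}$ polynomials satisfies $|p(\rho)|\le(R+1)r^k$. By (1), the set of such $\rho$ has outer measure $O\big((Q^{|\mathcal U|/N}r^{1/D})^k\big)$ for every $k$, so it is null.

Countably many intervals $I$ cover $(0,r)\setminus Z$. Hence, for almost every $\rho\in(0,r)$, all runs keep a positive distance from the walls. Changing $\rho$ to a nearby $\rho'$ moves every point by at most $R|\rho-\rho'|/(1-r)$, by induction along the run. This gives a regular neighborhood. Finally, let $r\to1$. ∎

### A.3 From the perceptron to GD

Call $\eta$ *nonresonant* if every terminal point $v$ satisfies

$$
\big|B\rho^kq_{\min}(v)-\Lambda\big|\ge3\ln\Lambda\qquad\text{for all integers }k\ge0.
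$$

**Lemma 7 (Attracting cycles).** *Suppose that Assumption 1 holds, and let $J$ be regular. If $B$ is sufficiently large, $\delta\in J$, $\delta\ge1/\Lambda$, and $\eta$ is nonresonant, then GD converges geometrically to an attracting cycle. The cycle contains a point with a negative margin and a point of norm at least $cB$.*

*Proof.* Fix $\beta$ with $\max J<\beta<1$, and let $D_v:=\{w:\|w-Bv\|\le B^\beta\}$. Then $w_1\in D_{v_{\rm init}}$. Within a cell,

$$
DF=\rho I-\eta\nabla^2\mathcal L,\qquad 0\preceq\eta\nabla^2\mathcal L\preceq CB\max_ie^{-|q_i|}\,I.
$$

Since $\rho\ge c$, we have $\|DF\|\le\rho$ whenever $B\max_ie^{-|q_i|}$ is sufficiently small.

**Step 1: following a run.** Let $v$ be a nonterminal point of a run. Every $w\in D_v$ lies in the cell of $v$ and has $|q_i(w)|\ge cB$ for all $i$. Hence

$$
F(w)=\rho w+BP(v)+O(Be^{-cB}),\qquad \|DF(w)\|\le\rho.
$$

The error term is at most $\delta B^\beta$, so $F(D_v)\subseteq D_{Tv}$.

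**Step 2: the quiet phase.** Let $v$ be terminal, and let $i$ be the unique index attaining $\mu:=q_{\min}(v)\in[c,C]$. Let $k_*$ be the first $k$ with $B\rho^k\mu<\Lambda$. Nonresonance gives

$$
B\rho^k\mu\ge\Lambda+3\ln\Lambda\quad(k<k_*),\qquad \rho\Lambda\le B\rho^{k_*}\mu\le\Lambda-3\ln\Lambda.
$$

Take $w\in D_v$ and write $u_k:=F^k(w)$. We claim that

$$
\|u_k-B\rho^kv\|\le\rho^kB^\beta+1/\Lambda\qquad(k\le k_*).\tag{3}
$$

The claim holds for $k=0$. Whenever it holds, $u_k/(B\rho^k)=v+O(\Lambda^{-2})$, so $u_k$ is in the cell of $v$. If also $k<k_*$, then

$$
q_{\min}(u_k)\ge B\rho^k\mu\,(1-CB^{\beta-1})-C/\Lambda\ge\Lambda+3\ln\Lambda-1.
$$

Therefore $\|F(u_k)-\rho u_k\|\le C\Lambda^{-3}\le\delta/\Lambda$, which proves (3) for $k+1$. We also obtain $\|DF(u_k)\|\le\rho$ for $k<k_*$.

**Step 3: the overshoot.** By (3), $u_{k_*}=B\rho^{k_*}v+o(1)$, and its norm is $O(\Lambda)$. At this point,

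$$
\rho\Lambda-1\le q_i\le\Lambda-3\ln\Lambda+1,\qquad q_j\ge q_i+c\Lambda\quad(j\ne i).
$$

Thus $g_*:=g_i(u_{k_*})$ lies in $[c\Lambda^3,eB^\delta]$, and all other coefficients are $o(g_*)$. With $z:=\nabla q_i(v)$, we get

$$
u_{k_*+1}=g_*\,(z+o(1)),\qquad \|DF(u_{k_*})\|\le CB^\delta.
$$

By genericity, $z$ lies in a cell. By part A of Assumption 1, it has a negative margin. So $u_{k_*+1}$ lies in the cell of $z$, has a negative margin, and has $|q_j|\ge c\Lambda^3$ for all $j$. Consequently,

$$
u_{k_*+2}=BP(z)+O(B^\delta)\in D_{P(z)},\qquad \|DF(u_{k_*+1})\|\le\rho.
$$

Here $P(z)\in\mathcal V$. Neither $P(z)$ nor $k_*$ depends on $w\in D_v$. Throughout the ball $D_v$,

$$
\|DF^{k_*+2}\|\le C\rho^{k_*}B^\delta\le C\Lambda B^{\delta-1}\le\tfrac12.
$$

**Step 4: closing the cycle.** For each $v\in\mathcal V$ whose run terminates, we have found $v'\in\mathcal V$ and an iterate of $F$ that maps $D_v$ into $D_{v'}$ with Lipschitz constant $1/2$. Follow the assignment $v\mapsto v'$ from $v_{\rm init}$.

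If all the runs encountered terminate, some element of $\mathcal V$ repeats. The contraction principle then gives an attracting cycle, to which GD converges geometrically.

Otherwise, GD follows an infinite run $(v_k)$, by Step 1. This run is bounded, so $\|v_k-v_{k+p}\|<\tau$ for some $k\ge0$ and $p\ge1$. The two points lie in the same cell, and $T$ brings them closer. Their sequences of cells therefore agree forever.

For all large $t$, the iterates $w_t$ and $w_{t+p}$ thus lie in a common cell, at distance at least $\tau B/2$ from the walls. This part of the cell is convex, and $\|DF\|\le\rho$ on it. Hence $\|w_{t+p}-w_t\|$ decays geometrically, and GD converges to an attracting cycle.

In both cases, the claims about margins and norms follow from Steps 1 and 3. ∎

**Lemma 8 (Resonances are rare).** *Let $J$ be regular, let $\lambda$ be small, and let $\delta_1\ge\lambda\eta_{\rm spike}$. The values $\delta\in J\cap[\delta_1/2,\delta_1]$ for which $\eta=\delta/\lambda$ is resonant have measure at most $C\lambda\eta_{\rm spike}$.*

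*Proof.* Write $\Lambda_0:=\ln(1/\lambda)$. On this range, $\Lambda=\ln(\delta/(n\lambda))=(1+o(1))\Lambda_0$. For each terminating run, the smallest terminal margin $\mu(\delta)$ is a fixed polynomial, bounded away from zero on $J$. Put

$$
\psi(\delta):=\frac{\Lambda+\ln\mu(\delta)-\ln\Lambda}{-\ln(1-\delta)},\qquad\text{so that}\qquad B\rho^\psi\mu=\Lambda.
$$

Resonance requires $|\psi-k|\le C\ln(\Lambda_0)/(\delta_1\Lambda_0)$ for an integer $k$. At most $C\Lambda_0/\delta_1$ integers can occur.

The numerator of $\psi$ has order $\Lambda_0$ and derivative $O(1/\delta_1)$. The denominator has order $\delta_1$ and derivative at least one. Thus $\psi'\le-c\Lambda_0/\delta_1^2$, and each integer contributes measure at most $C\delta_1\ln(\Lambda_0)/\Lambda_0^2$. Summing over the integers and the finitely many runs gives $C\ln(\Lambda_0)/\Lambda_0$. ∎

### A.4 Proofs of Theorems 1 and 2

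*Proof of Theorem 1.* By Lemma 6(a), finitely many regular intervals inside $(0,1)$ cover measure at least $1-\varepsilon/2$. Each is covered by finitely many intervals of the form $[\delta_1/2,\delta_1]$. By Lemma 8, their resonant values have total measure at most $\varepsilon/2$ for small $\lambda$. Lemma 7 applies to all the remaining values. At a point of norm at least $cB$, we have $\widetilde{\mathcal L}\ge c\lambda B^2\ge c/\lambda$. ∎

*Proof of Theorem 2.* Take $J=[0,\delta_0]$ from Lemma 6(b). For small $\lambda$, the condition $\eta\ge\eta_{\rm spike}/2$ implies $\delta\ge1/\Lambda$. Lemma 8 bounds the exceptional set. Lemma 7 gives a cycle with at most $|\mathcal V|$ episodes, since every run terminates.

In the notation of its proof, the quiet phase is $u_0,\dots,u_{k_*}$. Its length is $\psi(\delta)+O(1)$, as claimed. The burst consists of $u_{k_*+1}$ and the iterates that follow the nonterminal points of the next run.

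The margin estimates in Steps 1–3 give the loss bounds and the upper bound on the sharpness. The iterate $u_{k_*+2}$ has norm at least $cB$, which gives the bound on $\widetilde{\mathcal L}$. At $u_{k_*}$, we have $\eta\|\nabla^2\mathcal L\|\ge cB\ell''(q_i)\ge c\Lambda^3$.

By (3), the direction in a quiet phase is $v/\|v\|+O(\Lambda^{-2})$, which is at distance at least $c$ from every wall. In the linear model, $w^*$ is a nonnegative combination of support vectors. There are at least two of them, since otherwise part A of Assumption 1 would fail. Hence $w^*$ lies on a wall of type 3, which proves the last claim. ∎

## B The onset of spikes

Throughout this appendix, the model is linear, the data are separable, and $\lambda^{-1/4}\le\eta\le\eta_{\rm crit}$. We take $\lambda$ small enough that $\eta\ge2n$ and $\rho\ge3/4$. Define

$$
E:=\eta\mathcal L,\qquad g:=\sum_ig_i,\qquad G:=\sum_ig_iz_i=-\nabla E,\qquad\text{so that}\qquad F(w)=\rho w+G(w).
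$$

We always have $\gamma g\le\|G\|\le g$. At a separator,

$$
\tfrac12Be^{-q_i}\le g_i\le B\ell(q_i)\le Be^{-q_i},\qquad\text{and hence}\qquad g\le E\le2g.\tag{4}
$$

Call $w$ *calm* if $E(w)\le1$. Calm points are separators, because $\eta\ge2n$. Note also that $\delta\ln\eta\le\eta/\eta_{\rm crit}$.

### B.1 Basic lemmas

We first record that

$$
\min\widetilde{\mathcal L}=(1+o(1))\frac{\lambda\ln^2(1/\lambda)}{2\gamma^2}.\tag{5}
$$

For the upper bound, evaluate the objective at $\ln(1/\lambda)w^*/\gamma$. This bound forces every margin of $w_\lambda$ to be at least $(1-o(1))\ln(1/\lambda)$. The lower bound then follows from $q_{\min}(w)\le\gamma\|w\|$.

The next lemma uses the smoothness of $\ln\mathcal L$ (see Kale et al., 2026) and a scaling estimate similar to one of Wu et al. (2025).

**Lemma 9 (Staying calm).** *Let $w$ be calm and $\delta\ln\eta\le1/2$. If $E\le1/2$ or $\|G\|^2\ge3E\delta\ln\eta$, then $F(w)$ is calm.*

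*Proof.* Since $\ell''\le\ell$, we have $\nabla^2E\preceq E\,I$, and so $\nabla^2\ln E\preceq I$. For $u:=w+G/\rho$, this gives

$$
\ln E(u)\le\ln E-\frac{\|G\|^2}{\rho E}+\frac{\|G\|^2}{2\rho^2}\le\ln E-\frac{\|G\|^2}{3\rho E}.
$$

In particular, $u$ is a separator. For $q\ge0$, the bounds $|\ell'|\le\ell$ and $\ell(q)\le e^{-q}$ yield $\ell(\rho q)\le e^{\delta q}\ell(q)\le\ell(q)^\rho$. By Jensen's inequality, $\mathcal L(\rho u)\le\mathcal L(u)^\rho$. Since $F(w)=\rho u$,

$$
\ln E(F(w))\le\delta\ln\eta+\rho\ln E-\frac{\|G\|^2}{3E}.
$$

Either hypothesis makes the right side nonpositive. ∎

**Lemma 10 (Becoming calm).** *There is $C$, depending on the data, such that the following holds for small $\lambda$. If $w_0$ is uniform in the unit ball, then with probability at least $1-C\ln(\eta)/\eta$, some $w_t$ with $1\le t\le C$ is calm.*

*Proof.* Let $k_0:=\lceil9n^2/\gamma^2\rceil$, and take $\lambda$ small enough that $\rho^{k_0}\ge1/2$. Set $v_0:=-n\nabla\mathcal L(w_0)$ and

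$$
v_{k+1}:=\rho v_k+\sum_{i:\,q_i(v_k)\le0}z_i.
$$

If none of $v_0,\dots,v_{k_0-1}$ were a separator, we would have

$$
\gamma k_0/2\le\langle v_{k_0},w^*\rangle\le\|v_{k_0}\|\le n\sqrt{k_0+1},
$$

which is false.

Each $v_k$ with $k<k_0$ has the form $\rho^kv_0+\xi$, where $\xi$ belongs to a set of bounded size that does not depend on $w_0$. On the unit ball, the derivative of $w_0\mapsto q_j(v_0)$ along $z_j$ is

$$
-\sum_i\ell''(q_i(w_0))\langle z_i,z_j\rangle^2\le-\ell''(1)\gamma^4.
$$

Integrate along lines parallel to $z_j$ and take a union bound. With probability at least $1-C\ln(\eta)/\eta$, we obtain $B|q_j(v_k)|\ge4\ln\eta$ for all $j$ and all $k<k_0$.

On this event, induction gives $\|w_{k+1}-Bv_k\|\le k+1\le\ln\eta$ for $k<k_0$. Indeed, this bound makes the margins of $w_{k+1}$ agree in sign with those of $v_k$ and have modulus at least $3\ln\eta$. The next step then adds an error of at most $\eta^{-2}$. When $v_k$ is a separator, $w_{k+1}$ is calm. ∎

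### B.2 Proof of Theorem 4

Here $\delta\ln\eta\le\gamma^2/24$. At a calm point with $E>1/2$, we have

$$
\frac{\|G\|^2}{3E}\ge\frac{\gamma^2E}{12}\ge\frac{\gamma^2}{24}.
$$

By Lemma 9, $F$ maps the closed convex set $\{E\le1\}$ into itself. On this set, $0\preceq\nabla^2E\preceq I$, so $\|DF\|\le\rho$. Thus $F$ is a contraction there, and its fixed point must be $w_\lambda$.

By Lemma 10, with the stated probability GD enters this set within $C$ steps. Until then its norm is $O(\eta)$. Also, $\|w_\lambda\|=O(\ln(1/\lambda))=O(\eta)$ by (5). The bound follows. ∎

### B.3 Proof of Theorem 3

Decompose vectors along $w^*$ and its orthogonal complement:

$$
w=(a,\bar w),\qquad z_i=(\zeta_i,\bar z_i),\qquad G=(G^\parallel,\bar G).
$$

Define

$$
\theta:=\delta\Lambda,\quad M:=\theta/\gamma^2,\quad N:=|\mathcal S|+1,\quad R_0:=\frac{2\ln(2N)}b,\quad H:=R_0+\ln(2N).
$$

For small $\lambda$, the hypothesis on $\eta$ gives $\Lambda=(1+o(1))\ln(1/\lambda)$ and

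$$
M\ge C_1/2,\qquad \theta\le\delta\ln\eta\le1/C_1,\qquad \gamma\le1/C_1.
$$

In this subsection, $c$ and $C$ depend only on $b$ and $N$, and $C_1$ is chosen large in terms of them. How small $\lambda$ must be may depend on $K$ and the whole dataset.

Define the *depth* $h(w):=\gamma a-\Lambda$. A prime denotes a quantity evaluated at $F(w)$. Then

$$
h'=\rho h-\theta+\gamma G^\parallel.\tag{6}
$$

Let $\Omega$ be the set of separators with $e^{-h}\le6M$. Since $M\le1/\gamma^2$, for small $\lambda$ every $w\in\Omega$ has $\gamma a\ge\Lambda/2$. Therefore $\sum_{i\notin\mathcal S}e^{-(\zeta_i-\gamma)a/2}=o(1)$, uniformly on $\Omega$. Moreover,

$$
Be^{-q_i}=e^{-h-\chi_i},\qquad\text{where}\qquad\chi_i:=(\zeta_i-\gamma)a+\langle\bar z_i,\bar w\rangle.
$$

Together with (4) and the definition of $b$, this shows that on $\Omega$,

$$
\tfrac12e^{-h+b\|\bar w\|}\le g\le E\le Ne^{-h+\|\bar w\|}.\tag{7}
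$$

We also use the fact that moving toward the axis raises the smallest margin. Put $D(w):=\gamma a-q_{\min}(w)$, so that $D(w)\ge b\|\bar w\|$. For $\tilde a\ge a\ge0$ and $0\le\kappa\le1$, linearity and $\zeta_i\ge\gamma$ give

$$
q_{\min}\big(\tilde a,(1-\kappa)\bar w\big)\ge q_{\min}(w)+\kappa D(w).\tag{8}
$$

**Lemma 11 (Depth bounds).** *Let $\|w_0\|\le1$. Every iterate with $t\ge1$ has $e^{-h}\le6M$, and so it is either a spike or a point of $\Omega$. Both $w_1$ and every successor of a spike have $h\ge\gamma^2B/4$.*

*Proof.* We have $a_1\ge\gamma\eta/4-1$. At a spike with $a>0$, we have $g\ge B/2$ and hence $a'\ge\gamma B/2$. Both bounds give the stated depth for small $\lambda$.

Now let $w\in\Omega$. By (7), $\gamma G^\parallel\ge\gamma^2e^{-h}/2$. If $e^{-h}\ge2M$, then $h\le0$, and (6) gives $h'\ge h$. Otherwise, $h'\ge\min\{h,0\}-\theta\ge-\ln(6M)$. Induction completes the proof. ∎

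**Lemma 12 (The gradient away from the axis).** *If $w\in\Omega$ and $\|\bar w\|\ge R_0$, then $\langle\bar G,\bar w\rangle<0$ and*

$$
\|\bar G\|\ge\frac b{2\gamma}G^\parallel\ge\frac b2\,g\ge\frac b4\,E.
$$

*For every $w\in\Omega$, we have $\gamma G^\parallel\le2\gamma^2E/b$.*

*Proof.* Let $p_i:=g_i/g$ and $(p^\parallel,\bar p):=G/g$. By (4) and (7), $p_i\le2e^{-\chi_i-b\|\bar w\|}$. Taking logarithms and averaging with weights $p_i$ gives

$$
-\langle\bar p,\bar w\rangle\ge b\|\bar w\|-\ln2+\sum_ip_i\ln p_i+(p^\parallel-\gamma)a.
$$

By Jensen's inequality,

$$
\sum_ip_i\ln p_i+\tfrac12(p^\parallel-\gamma)a\ge-\ln\sum_ie^{-(\zeta_i-\gamma)a/2}\ge-\ln N.
$$

A separator satisfies $a\ge b\|\bar w\|/\gamma$. For $\|\bar w\|\ge R_0$, we conclude that

$$
-\langle\bar p,\bar w\rangle\ge\frac b2\|\bar w\|+\frac b{2\gamma}(p^\parallel-\gamma)\|\bar w\|=\frac b{2\gamma}\,p^\parallel\|\bar w\|.
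$$

This proves the first claim. Since $\|\bar G\|\le E$, it also proves the second when $\|\bar w\|\ge R_0$. When $\|\bar w\|<R_0$, we have $\sum_{i\notin\mathcal S}p_i=o(1)$, so $p^\parallel\le2\gamma$. ∎

The next lemma has a precursor in the divergence example for the exponential loss of Wu et al. (2023).

**Lemma 13 (Runaway growth).** *There is $A$, depending only on $b$ and $N$, such that every iterate $w_t$, $t\ge1$, in*

$$
\mathcal T:=\{w\in\Omega:\ \|\bar w\|\ge R_0,\ E\ge A\|\bar w\|\}
$$

*is eventually followed by a spike.*

*Proof.* Take $A\ge\max\{32/b^2,N\}$. For $w\in\mathcal T$, put $\Gamma:=\|\bar G\|$. Lemma 12 gives $\Gamma\ge bA\|\bar w\|/4$. Hence $\|\bar w\|\le b\Gamma/8$ and $\Gamma\ge A/2$. It follows that

$$
\tfrac78\Gamma\le\|\bar w'\|\le\tfrac98\Gamma.
$$

Since $E\ge N$, (7) gives $h\le\|\bar w\|$. By (6), Lemma 12 and $\gamma\le b/4$,

$$
h'\le\|\bar w\|+2\gamma^2\Gamma/b\le b\Gamma/4.
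$$

If $w'$ is not a spike, then $w'\in\Omega$, and for sufficiently large $A$, (7) yields

$$
E'\ge\tfrac12e^{b\Gamma/2}\ge3\Gamma^2\ge A\|\bar w'\|.
$$

Thus $w'\in\mathcal T$ and $\|\bar w'\|\ge7\|\bar w\|$. This cannot continue forever, because $\|\bar w\|\le E\le\eta$ on $\mathcal T$. ∎

**Lemma 14 (Escape from small depth).** *For almost every $w_0$ in the unit ball, every iterate $w_t\in\Omega$ with $t\ge1$ and $h\le H$ is eventually followed by a spike.*

*Proof.* Choose $R\ge R_0$ such that $\frac12e^{-H+br}\ge Ar$ for all $r\ge R$. Suppose that no spike follows $w_t$. By (7) and Lemma 13, from time $t$ on, every iterate with $h\le H$ has $\|\bar w\|\le R$.

Put $C_R:=2Ne^R/b$. For these iterates, (6), (7), Lemma 12 and $h\ge-\Lambda/2$ give

$$
h'\le h-\theta/2+C_R\gamma^2e^{-h}.
$$

If $e^{-h}\le M/(4C_R)$, the depth falls by at least $\theta/4$. Otherwise it rises by at most $6C_R\theta\le1$, so $e^{-h'}\ge M/(12C_R)\ge1$. Thus $h\le H$ persists, and GD eventually stays in the compact convex set

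$$
\mathcal K:=\big\{w:\ M/(12C_R)\le e^{-h}\le6M,\ \|\bar w\|\le R\big\}.
$$

We show that the points whose orbits stay in $\mathcal K$ form a null set. On $\mathcal K$, the weights $B\ell''(q_i)$ lie in $[cM,CM]$ for $i\in\mathcal S$ and are $o(1)$ for $i\notin\mathcal S$. Let $\mathcal H$ be the average of $\nabla^2E$ along any segment in $\mathcal K$. By the definition of $b$,

$$
\|\mathcal Hw^*\|\le C\gamma M,\qquad \langle v,\mathcal Hv\rangle\ge cM\|v\|^2\quad(v\perp w^*).
$$

Let $(\Delta a,\Delta\bar w)$ be the difference of two points of $\mathcal K$, with $|\Delta a|\le\|\Delta\bar w\|$. One step multiplies this difference by $\rho I-\mathcal H$, so

$$
|\Delta a'|\le(1+2C\gamma M)\|\Delta\bar w\|,\qquad \|\Delta\bar w'\|\ge(cM-1-C\gamma M)\|\Delta\bar w\|.
$$

For large $C_1$, the inequality $|\Delta a|\le\|\Delta\bar w\|$ is preserved, and $\|\Delta\bar w\|$ at least doubles. Hence each slice $\{a=\text{const}\}$ contains at most one point whose orbit stays in $\mathcal K$. These points form a compact set, which is null by Fubini's theorem because $d\ge2$.

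Finally, preimages of null sets under $F$ are null, as in Wu et al. (2025). Indeed, $\det DF$ is analytic and tends to $\rho^d\ne0$ along the ray through $w^*$. So $F$ is a local diffeomorphism outside a null set. A countable union of iterated preimages contains all the exceptional initializations. ∎

From now on, $w_0$ lies outside this null set.

**Lemma 15 (Calm descent).** *From any calm iterate with $t\ge1$, GD stays calm until it reaches a calm iterate with $h<H$. That iterate has objective $(1+o(1))\min\widetilde{\mathcal L}$ and is eventually followed by a spike.*

*Proof.* Let $w$ be a calm iterate with $h\ge H$. If $E>1/2$, then (7) gives $\|\bar w\|\ge R_0$. Lemma 12 then gives $\|G\|^2/(3E)\ge b^2/96\ge\delta\ln\eta$. So $w'$ is calm in either case, by Lemma 9. Moreover,

$$
h'\le h-\theta+2\gamma^2/b\le h-\theta/2.
$$

GD therefore reaches a calm iterate with $h<H$.

At that iterate, (7) gives $|h|+\|\bar w\|\le C$, and $\mathcal L\le1/\eta\le\lambda\Lambda/\gamma^2$. Its objective is thus $(1+o(1))\lambda\Lambda^2/(2\gamma^2)$. Now apply (5) and Lemma 14. ∎

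It remains to show that GD cannot approach the optimum while avoiding calm points.

**Lemma 16 (Descent forces calmness).** *If $w_t$ is a separator with $t\ge1$ and $h(w_t)<K\Lambda$, then a spike occurs after time $t$.*

*Proof.* Let $t_0\in[1,t)$ be the last time before $t$ with $h>2K\Lambda$. By Lemma 11, it exists, and none of $w_{t_0},\dots,w_t$ is a spike. Let $t_1\le t$ be the first time after $t_0$ with $h<K\Lambda$, and put $I:=\{t_0+1,\dots,t_1-1\}$. By Lemma 15, it suffices to find a calm iterate with index in $I$. Suppose that there is none.

The quantity $h+\Lambda=\gamma a$ shrinks by at most a factor $\rho$ per step. Hence $|I|\ge1/(4\delta)\ge\Lambda$. Summing (6) over $I$, and using $G^\parallel\ge\gamma g$, gives

$$
\frac1{|I|}\sum_{j\in I}g(w_j)\le\frac{3K\theta}{\gamma^2}\le\frac{3K}{\gamma^2}.\tag{9}
$$

Fix $r\in[\ln(2n),\sqrt\Lambda]$ and let $k:=\lfloor25r/b^2\rfloor+1\le26r/b^2$. We claim that any $k$ consecutive times in $I$ include one with $g>r$. The proof is a local form of the comparator argument of Wu et al. (2024).

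If the claim fails, then $1/2\le g\le r$ at some times $s,\dots,s+k-1$. By (4) and $E>1$,

$$
\Lambda-r\le\Lambda-\ln(2r)\le q_{\min}(w_s)\le\Lambda+\ln n.
$$

So $D(w_s)\ge\Lambda-\ln n\ge5r$. Applying (8) with $\kappa=5r/D(w_s)$ gives a point $u$ with

$$
q_{\min}(u)\ge\Lambda+4r,\qquad \|u-w_s\|\le5r/b.
$$

For $j\le k$, the point $u_j:=\rho^ju$ has all margins at least $\Lambda+4r-2\theta k\ge\Lambda+3r$. On the other hand, $q_i\le\Lambda-\ln g_i$. At each of the $k$ iterates, therefore,

$$
\langle G,w\rangle=\sum_ig_iq_i\le g\big(\Lambda+\ln(n/g)\big)\le g(\Lambda+r).
$$

It follows that, for $j<k$ and $g=g(w_{s+j})$,

$$
\|w_{s+j+1}-u_{j+1}\|^2\le\|w_{s+j}-u_j\|^2-4\rho rg+g^2\le\|w_{s+j}-u_j\|^2-r.
$$

Summing gives $kr\le25r^2/b^2$, a contradiction. This proves the claim.

For small $\lambda$ we have $k\le|I|$. The claim then shows that $g>r$ at a fraction at least $b^2/(52r)$ of the times in $I$. Integrating over $r$,

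$$
\frac1{|I|}\sum_{j\in I}g(w_j)\ge\frac{b^2}{52}\ln\frac{\sqrt\Lambda}{\ln(2n)}.
$$

This contradicts (9) for small $\lambda$. ∎

*Proof of Theorem 3.*

**Approach.** Combine Lemmas 10 and 15.

**Escape.** Suppose that $\widetilde{\mathcal L}(w_t)\le K\min\widetilde{\mathcal L}$. By (5), for small $\lambda$ we have $t\ge1$, the point $w_t$ is a separator, and $\gamma a_t\le(1+o(1))\sqrt K\Lambda$. Thus $h(w_t)<K\Lambda$, and Lemma 16 gives a spike at some $s>t$. The proof of Lemma 11 shows that $a_{s+1}\ge\gamma\eta/(2n)$, which gives the bound on the objective.

**Recurrence in the plane.** We adapt the sign-change argument of Crawshaw and Liu (2026). Let $d=2$, and suppose that there are finitely many spikes. By Lemmas 15 and 16, all late iterates lie in $\Omega$ and satisfy $E>1$ and $h\ge\Lambda$. By (4) and (7), they also satisfy

$$
|\bar w|\ge h-\ln N\ge\gamma a/4\ge R_0,\qquad \Lambda-\ln(2g)\le q_{\min}\le\Lambda+\ln n=\ln\eta.
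$$

By Lemma 12, $\bar G$ and $\bar w$ have opposite signs. If a step preserves the sign of $\bar w$, then (8), applied to $w'/\rho$, gives

$$
q_{\min}'\ge\rho q_{\min}+b|\bar G|\ge q_{\min}-\delta\ln\eta+b^2g/2\ge q_{\min}+b^2g/4.
$$

One such step brings $q_{\min}$ above $\Lambda-C$, and each further one adds at least $b^2/8$. Since $q_{\min}\le\Lambda+\ln n$, the sign must change at least once in every $k_1$ steps, where $k_1$ depends only on the data.

At a sign change, $g\ge|\bar G|\ge\rho|\bar w|$, so $a'\ge\rho(1+\gamma^2/4)a$. At all other steps, $a'\ge\rho a$. For small $\lambda$, we have $\rho^{k_1}(1+\gamma^2/4)>1$, and hence $a_t\to\infty$. This contradicts $\|w_{t+1}\|\le\rho\|w_t\|+\eta$. ∎
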